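# Complexity of the uncapacitated vehicle routing problem with release dates beyond stars and lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unlimited fleet of uncapacitated vehicles must deliver goods that reach the depot at known release dates, and must be back by a common deadline. Minimizing the total distance is known to be polynomial on a star and on a line. We ask what makes these two networks easy, and how much is lost when the roads branch. We give an exact algorithm whose running time is polynomial in the number of connected vertex sets of the network with the depot removed. It yields a complete classification of the classes of networks closed under edge contraction: the problem is polynomial if these connected sets have a bounded number of neighbors other than the depot, and strongly NP-hard otherwise. Trees fall on the hard side. For trees we give constant-factor approximation algorithms that respect all release dates and the deadline. The factors, which are not optimized, are 347 for the distance and 142 for the number of vehicles.

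## 1 Introduction

A distribution center that receives goods throughout the day cannot treat all its parcels alike. A parcel that comes in early may be put on a long route. One that comes in shortly before closing time needs a short route, and restricts every parcel loaded with it. Thus, even when vehicles are plentiful, release dates limit consolidation.

Archetti, Feillet and Speranza [1] modeled this situation as the *Uncapacitated Vehicle Routing Problem with release dates* (UVRP-rd). They observed that minimizing the completion time is easy on every network. Minimizing the distance within a deadline, called the UVRP-rd(distance), is NP-hard, and they solved it in polynomial time on a star centered at the depot and on a line. Later work added customer deadlines on a half-line (see [13]), found faster single-vehicle algorithms on paths (see [6]), and studied one vehicle with general subadditive trip times (see [8]). We know of no study of the UVRP-rd(distance) on networks that branch away from the depot.

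With equal release dates the problem becomes distance-constrained vehicle routing. In that case the number of vehicles on a tree can be approximated within a factor 2 (see [12]), and within about 1.691 in pseudo-polynomial time (see [7]). Constant factors are also known for open routes when all customers tolerate the same detour (see [4] and [9]). With arbitrary release dates, minimizing the number of vehicles on a tree includes bin packing with fragile objects, in which every item limits the total weight of its bin. That packing problem has a 2-approximation (see [2]). None of these results covers a general tree in which each customer imposes its own limit.

In this paper we ask on which networks the UVRP-rd(distance) is easy. The star and the line turn out to be easy for the same reason: once the depot is removed, they have few connected vertex sets. We solve the problem on any network in time polynomial in the number of these sets. We then show that, unless P = NP, this algorithm accounts for every polynomial class closed under edge contraction. The hardness proof is the familiar reduction from bin packing (see, for example, [7]), and the new point is that nothing else causes hardness in such classes. Finally, we give what is, to our knowledge, the first constant-factor approximation on trees with arbitrary release dates.

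Section 2 defines the problem and summarizes the results. Section 3 contains the exact algorithm and the classification, Section 4 treats trees, and Section 5 concludes.

## 2 The Uncapacitated Vehicle Routing Problem with release dates on a network

A *network* is a connected simple undirected graph $G=(V,E)$ with a depot $0$ and $n$ other vertices. An instance specifies a positive integer length $t_e$ for each edge, a nonempty set of customers $N\subseteq V\setminus\{0\}$, integer release dates $r_v\ge0$ for $v\in N$, and an integer deadline $T$. The remaining non-depot vertices are *junctions*. Travel times equal lengths.

A *route* is a closed walk from the depot. It serves some of the customers it visits, leaves no earlier than their release dates, and returns by time $T$. Each route has its own vehicle. The UVRP-rd(distance) asks for routes of minimum total length that serve all customers. Taking shortest-path distances gives the model of [1].

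A route of length $\ell$ may as well leave at time $T-\ell$. It can therefore serve a visited customer $v$ exactly when

$$\ell\le s_v:=T-r_v .$$

We assume that each $s_v$ is at least twice the distance from the depot to $v$, since otherwise the instance is infeasible.

Let $H=G-0$. Let $\mathcal C$ be the family of nonempty vertex sets that induce connected subgraphs of $H$, and let $\kappa=|\mathcal C|$. For $X\in\mathcal C$, let $\partial X$ be the set of vertices of $H$ outside $X$ that have a neighbor in $X$.

**Definition 1.** The *branching number* of $G$ is $\beta(G)=\max_{X\in\mathcal C}|\partial X|$.

The star has $\beta=0$ and the line has $\beta\le2$. We also have $\beta\le 2$ for any number of roads and loops that meet only at the depot, and for a ring road with any number of direct links to the depot. If every component of $H$ is a subdivision of a graph with at most $k$ edges, then $\beta\le2k$, however the depot is attached.

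*Contracting* an edge merges its ends and discards loops and duplicate edges. The merged vertex is the depot if one of the ends was. Table 1 lists our results.

| Networks | Result for the UVRP-rd(distance) | Reference |
|---|---|---|
| Any | Solvable in $O(n^2\kappa^2)$ time | Theorem 2 |
| $\beta\le k$, for fixed $k\ge1$ | Solvable in $O(n^{2k+2})$ time | Theorem 3 |
| Contraction-closed class, $\beta$ unbounded | Strongly NP-hard | Theorem 3 |
| Trees | Polynomial-time 347-approximation | Theorem 5 |

Table 1: Summary of the results

## 3 The exact solution of the UVRP-rd(distance)

### 3.1 Properties

For $R\in\mathcal C$, let $c(R)$ be the length of a shortest closed walk that meets the depot only at its two ends and whose other vertices form exactly the set $R$. Set $c(R)=\infty$ if there is no such walk. We say that $R\in\mathcal C\cup\{\emptyset\}$ *covers* a vertex $v$ if $v$ is a junction, or if $v$ is a customer in $R$ with $c(R)\le s_v$.

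**Property 1.** *The optimal distance is the minimum of $\sum_l c(R_l)$ over all families $R_1,\dots,R_m\in\mathcal C$ that together cover every customer.*

Proof: Every such family gives a solution of no greater length. Conversely, split the routes of a solution at their intermediate visits to the depot. The pieces are no longer than the routes they come from, so they can still serve their customers. The non-depot vertices of a piece form a set $R\in\mathcal C$, and the piece has length at least $c(R)$. $\square$

**Property 2.** *If $\beta(G)\le k$ with $k\ge1$, then $\kappa\le n+kn^k$.*

Proof: The sets $X\in\mathcal C$ with $\partial X=\emptyset$ are the components of $H$, and there are at most $n$ of them. For the other sets there are at most $n^k$ choices of $\partial X$. Given $\partial X$, fix one of its vertices. Then $X$ is a component of $H-\partial X$ that contains a neighbor of this vertex. Definition 1, applied to singletons, shows that degrees in $H$ are at most $k$. Hence at most $k$ choices remain. $\square$

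The vertices *visited* by a route in Property 1 are connected, but the customers it *serves* need not be. For example, let $H$ be the path $1,2,3$ with unit edges, and join each vertex to the depot by an edge of length 3. Take $T=8$, $r_1=r_3=0$ and $r_2=2$. The optimal solution has length 14. It uses the route $0,2,0$ for customer 2 and the route $0,1,2,3,0$ for the other two. It is therefore not enough to partition $H$ into connected sets with one route each.

### 3.2 A dynamic programming procedure

The procedure rests on the following idea. Assign each customer to the shortest route that visits it. If we delete a vertex assigned to the longest route, no other route is cut, so the remaining components can be treated separately. The closest result we know of is the dynamic program for priority covering of a line by intervals in [5]. Restricting a tour computation to connected sets is as in [3].

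For $W\in\mathcal C$ and $v\in W$, let $\operatorname{comp}(W-v)$ be the family of vertex sets of the components of $H[W\setminus\{v\}]$. A state is a pair $(W,R)$ with $W\in\mathcal C$ and $R\in\mathcal C\cup\{\emptyset\}$. Here $W$ remains to be covered and $R$ is a route that has already been paid for. In order of increasing $|W|$, compute

$$h(W,R)=\min_{v\in W:\ R\text{ covers }v}\ \sum_{W'\in\operatorname{comp}(W-v)}f(W',R),$$

$$f(W,R)=\min\Big\{h(W,R),\ \min_{R'\in\mathcal C}\big(c(R')+h(W,R')\big)\Big\}.$$

An empty sum is $0$ and an empty minimum is $\infty$. In the example, the recursion pays 8 for $\{1,2,3\}$, deletes vertices 1 and 3, and then pays 6 for $\{2\}$.

**Theorem 1.** *The optimal distance equals $\sum_W f(W,\emptyset)$, where $W$ ranges over the components of $H$.*

Proof: By induction on $|W|$, a finite value of $h(W,R)$ or $f(W,R)$ is the cost of a family that, together with $R$, covers $W$. By Property 1, the sum is at least the optimal distance.

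For the converse, take an optimal family with $c(R_1)\le\dots\le c(R_m)$ and put $R_{m+1}=\emptyset$. The *rank* of a vertex $v$ is the least $l$ with $v\in R_l$, or $m+1$ if there is none. A vertex of rank $k$ is covered by $R_k$. This is clear for a junction. A customer $v$ of rank $k$ is covered by some $R_l$ with $l\ge k$, and then $c(R_k)\le c(R_l)\le s_v$.

The rank of $W\in\mathcal C$ is the largest rank of its vertices. Call a set $W$ of rank $k$ *saturated* if every $R_l$ with $l<k$ that meets $W$ is contained in $W$. We prove by induction on $|W|$ that such a set satisfies

$$h(W,R_k)\le\sum_{l<k:\ R_l\subseteq W}c(R_l).\tag{1}$$

Choose $v\in W$ of rank $k$. Every $R_l$ with $l<k$ that meets $W$ is contained in $W$, avoids $v$ and is connected. It thus lies in a single member of $\operatorname{comp}(W-v)$. In particular, each $W'\in\operatorname{comp}(W-v)$ is saturated. Let $k'\le k$ be its rank.

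- If $k'=k$, we use $f(W',R_k)\le h(W',R_k)$.
- If $k'<k$, then $R_{k'}\subseteq W'$, and we use $f(W',R_k)\le c(R_{k'})+h(W',R_{k'})$.

In both cases the induction hypothesis gives $f(W',R_k)\le\sum_{l<k:\,R_l\subseteq W'}c(R_l)$. Since $R_k$ covers $v$, summing over $W'$ proves (1).

Finally, every component $W$ of $H$ is saturated. If its rank is $m+1$, then $f(W,\emptyset)\le h(W,R_{m+1})$. If its rank is $k\le m$, then $R_k\subseteq W$ and $f(W,\emptyset)\le c(R_k)+h(W,R_k)$. By (1), $f(W,\emptyset)$ is at most the cost of the sets $R_l$ contained in $W$. Summing over the components completes the proof. $\square$

**Theorem 2.** *On any network, the UVRP-rd(distance) can be solved in $O(n^2\kappa^2)$ time.*

Proof: Generate $\mathcal C$ from the singletons by adding one neighbor at a time, and store the sets in a trie. Computing $\mathcal C$ and all the families $\operatorname{comp}(W-v)$ takes $O(n^3\kappa)$ time.

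To obtain the values $c(R)$, form a directed graph on the pairs $(R,v)$ with $v\in R\in\mathcal C$. Each edge $\{v,u\}$ of $H$ gives an arc from $(R,v)$ to $(R\cup\{u\},u)$. Each edge $\{0,v\}$ gives an arc from a source to $(\{v\},v)$, and an arc from each $(R,v)$ to a sink associated with $R$. Every arc has the length of its edge. Then $c(R)$ is the distance from the source to the sink of $R$. There are $O(n^2\kappa)$ arcs and $\kappa\le2^n$, so Dijkstra's algorithm takes $O(n^3\kappa)$ time.

Each of the $O(\kappa^2)$ values of $h$ takes $O(n^2)$ time, and the inner minimum in $f$ is computed once for each $W$. The bound follows because $\kappa\ge n$. $\square$

### 3.3 The classification

A *$k$-broom* consists of the depot, a hub adjacent to it, and $k$ further vertices, called *bristles*, adjacent to the hub. We allow four types of broom. The bristles are either pairwise adjacent or pairwise nonadjacent, and either all or none of them are adjacent to the depot.

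**Property 3.** *Let $\mathcal G$ be a contraction-closed class of networks on which $\beta$ is unbounded. For one of the four types, $\mathcal G$ contains the $k$-broom of that type for every $k\ge1$.*

Proof: Take $G\in\mathcal G$ and $X\in\mathcal C$ with $|\partial X|$ large, and let $C$ be the component of $H$ containing $X$. Contract the other components into the depot. Every component of $C-X$ meets $\partial X$, so $C-X$ has a spanning forest with exactly one vertex of $\partial X$ in each tree. Contract these trees, and contract $X$ to a hub. If the hub is not adjacent to the depot, contract a neighbor of the depot into the hub.

The hub is now adjacent to the depot and to all the other vertices, of which there are at least $|\partial X|-1$. By the pigeonhole principle and Ramsey's theorem, if $|\partial X|$ is large enough, $k$ of these vertices have the adjacencies of one of the four types. Contract the rest into the hub.

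One type occurs for infinitely many $k$. Contracting bristles into the hub gives all smaller brooms of that type. $\square$

**Theorem 3.** *Let $\mathcal G$ be a class of networks.*

1. *If $\beta\le k$ on $\mathcal G$ for a fixed $k\ge1$, the UVRP-rd(distance) on $\mathcal G$ can be solved in $O(n^{2k+2})$ time.*
2. *If $\mathcal G$ is contraction-closed and $\beta$ is unbounded on $\mathcal G$, the problem is strongly NP-hard on $\mathcal G$, even with no junctions and all release dates zero.*

Proof: The first statement follows from Theorem 2 and Property 2.

For the second we use 3-Partition, which is strongly NP-complete [10]. Given integers $q_1,\dots,q_{3m}$, strictly between $B/4$ and $B/2$ and with sum $mB$, it asks for a partition into $m$ groups of sum $B$.

Take the $3m$-broom supplied by Property 3. Make every non-depot vertex a customer with release date zero, and set $T=2+2B$. Give length 1 to the edge from the depot to the hub, length $q_i$ to the edge from the hub to bristle $i$, and length $T+1$ to all other edges, which are then unusable.

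A shortest route through the hub and a set $S$ of bristles has length $2+2\sum_{i\in S}q_i$. It meets the deadline exactly when $\sum_{i\in S}q_i\le B$. A solution with $m'$ routes has length at least $2m'+2mB$. Hence the optimal distance is at most $2m+2mB$ if and only if the required partition exists. $\square$

In particular, if P $\ne$ NP, a contraction-closed class is polynomial with arbitrary release dates exactly when it is polynomial without them.

## 4 The UVRP-rd(distance) on trees

By Theorem 3, the problem is strongly NP-hard on trees. We first approximate the number of vehicles and then derive the result for the distance.

With equal release dates, one can cut the tree into parts that each need many vehicles and solve the parts separately [7]. With arbitrary release dates, such a decomposition can be very costly. Take a broom that is a tree, whose hub is a junction at distance 1 from the depot. For $j=1,\dots,k$, give it $M$ bristles of length $(2M)^j$ with $s_v=2+2M(2M)^j$. Bristles of the same length fit in one route, while bristles of different lengths cannot share a route, so the optimum uses $k$ vehicles. Cutting the tree into $M$ parts with one bristle of each length requires $k$ vehicles in every part. Our procedure uses a linear program to coordinate the different scales.

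### 4.1 Properties

Root the tree at the depot, and use "above" to mean closer to the root. Give edge $e$ the *weight* $w_e=2t_e$. Let $P_v$ be the set of edges on the path from the depot to $v$, let $d_v=w(P_v)$, and let $P(S)=\bigcup_{v\in S}P_v$. A shortest route visiting $S$ has length $w(P(S))$.

Route lengths are integers, so we may replace $T$ by $T+\tfrac12$ without changing which customers a route can serve. The *margin* $\rho_v=s_v-d_v$ of every customer is then positive. A set $S\subseteq N$ is *feasible* if one route can serve it, that is, if

$$w(P(S)\setminus P_v)\le\rho_v\qquad\text{for all }v\in S.\tag{2}$$

Subsets of feasible sets are feasible.

We view edges as intervals that can be cut at any point. If a connected part $\Gamma$ of the tree contains $S$, then for each $u\in S$ the union $P_u\cup\Gamma$ connects $S$ to the depot. Hence

$$w(P(S))\le d_u+w(\Gamma)\qquad\text{for all }u\in S.\tag{3}$$

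The next property is a tour-splitting argument in the spirit of [9, Lemma 2.2].

**Property 4.** *Let $a\in N$ and $b\le\rho_a<2b$. Suppose that every $u\in S\subseteq N$ satisfies $\rho_u\ge b$ and $s_u\ge d_a-\rho_a$. Then $S$ can be partitioned in polynomial time into at most $7+2w(P(S)\setminus P_a)/b$ feasible sets.*

Proof: Let $Q$ be the part of $P_a$ that starts at the depot and has weight $\max\{0,d_a-\rho_a-b\}$. In the tree $P(S)\cup P_a$, contract $Q$ to a point. The resulting tree has weight

$$\omega\le w(P(S)\setminus P_a)+\rho_a+b<w(P(S)\setminus P_a)+3b.$$

A depth-first traversal of it has weight $2\omega$. Cut the traversal into $\lceil2\omega/b\rceil$ stretches of weight at most $b$, and assign each customer of $S$ to the first stretch that visits it. The number of stretches is within the stated bound.

If a stretch avoids the contracted point, or if $Q$ is just the depot, the stretch is connected in the original tree. Its customers form a feasible set by (3), because their margins are at least $b$.

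Otherwise, the union of the stretch and $Q$ is connected and contains the depot. Its weight is at most $w(Q)+b=d_a-\rho_a$, which is at most $s_u$ for all $u\in S$. Its customers again form a feasible set. $\square$

**Definition 2.** An *anchoring* is a set $A\subseteq N$ of *anchors* together with a map $\alpha:N\to A$ such that, for all $u\in N$,

$$\rho_{\alpha(u)}\le\rho_u\qquad\text{and}\qquad d_{\alpha(u)}-\rho_{\alpha(u)}\le s_u.\tag{4}$$

The *price* of an edge $e$ is

$$\pi_e=\max\{1/\rho_{\alpha(u)}:\ u\in N,\ e\in P_u\setminus P_{\alpha(u)}\},$$

or $0$ if this set is empty.

An edge may be needed by the customers of many anchors. The next property shows that, up to a constant, it has to be paid for only once.

**Property 5.** *Given an anchoring, $N$ can be partitioned in polynomial time into at most $7|A|+8\sum_ew_e\pi_e$ feasible sets.*

Proof: For an integer $j$, let $A_j$ be the set of anchors with $2^j\le\rho_a<2^{j+1}$. For $a\in A_j$, start with $S_a=\alpha^{-1}(a)$ and write $E_a=P(S_a)\setminus P_a$. Let $F_j$ be the union of these initial sets $E_a$. Fix an order of $A_j$ by nondecreasing $d_a-\rho_a$.

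We make the sets $E_a$, $a\in A_j$, pairwise disjoint. While there is an edge $e\in E_a\cap E_{a'}$ with $a$ before $a'$, move from $S_{a'}$ to $S_a$ every customer $u$ with $e\in P_u$, and update $E_a$ and $E_{a'}$.

Such a move does not enlarge the union of the sets $E_a$. To see this, consider an edge of $P_u\setminus P_a$ for a moved customer $u$.

- If it is $e$ or lies above $e$, it was already in $E_a$, because some customer of $S_a$ has $e$ on its path.
- If it lies below $e$, it is not on $P_{a'}$, because $e$ is not. So it was in $E_{a'}$.

Customers move only to earlier anchors, so the process stops after at most $n^2$ moves. For the same reason, by (4), every $u\in S_a$ still satisfies $\rho_u\ge2^j$ and $s_u\ge d_a-\rho_a$.

Now apply Property 4 to each $S_a$ with $b=2^j$. The final sets $E_a$, $a\in A_j$, are disjoint subsets of $F_j$. Over all $j$, we thus obtain at most

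$$7|A|+2\sum_j2^{-j}w(F_j)$$

feasible sets. If $e\in F_j$, then $\pi_e>2^{-j-1}$. Summing a geometric series gives $\sum_{j:\,e\in F_j}2^{-j}\le4\pi_e$, and the bound follows. $\square$

### 4.2 An approximation procedure for the number of vehicles

Number the customers by nondecreasing margin. Let $Z(u)$ be the set of customers $z\le u$ for which $\{z,u\}$ is feasible. Consider the following linear program in nonnegative variables $y_z$, $x_{zu}$ and $g_{ze}$:

$$
\begin{aligned}
\min\ &\sum_{z\in N}y_z\\
\text{s.t. }&\sum_{z\in Z(u)}x_{zu}=1&&(u\in N),\\
&x_{zu}\le y_z&&(u\in N,\ z\in Z(u)),\\
&x_{zu}\le g_{ze}&&(u\in N,\ z\in Z(u),\ e\in P_u\setminus P_z),\\
&\sum_ew_eg_{ze}\le\rho_zy_z&&(z\in N).
\end{aligned}
$$

Its optimal value $\lambda$ is at most the minimum number of vehicles. Indeed, take a partition of $N$ into feasible sets. For each set $S$, with first customer $z$, put $y_z=1$, $x_{zu}=1$ for $u\in S$, and $g_{ze}=1$ for $e\in P(S)\setminus P_z$. Set all other variables to zero. The last constraint holds by (2).

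Algorithm 1 rounds an optimal solution. Step 2 follows the clustering idea used for facility location in [14]. For two customers $u$ and $a$, we write $u\wedge a$ for the last common vertex of their paths from the depot.

---

**Algorithm 1** Construction of routes on a tree

1. Compute an optimal solution $(x,y,g)$. Set $A=\emptyset$ and leave all customers unmarked.
2. For each customer $u$, in increasing order:
   - If the unmarked members of $Z(u)$ have total $y$-value at least $1/2$, add $u$ to $A$, mark each of these members $z$, and set $\varphi(z)=u$.
   - In either case, let $M(u)$ be the set of members of $Z(u)$ that are now marked.
3. Let $K$ be the subtree $P(A)$. For each customer $u$:
   - Let $q_u$ be the last vertex of $K$ on the path from the depot to $u$.
   - Split $M(u)$ into $M_1(u)=\{z\in M(u):u\wedge\varphi(z)=q_u\}$ and $M_2(u)=M(u)\setminus M_1(u)$.
   - Let $M^*(u)$ be the part with the larger sum of the values $x_{zu}$, breaking ties arbitrarily.
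   - Let $\alpha(u)$ be an anchor of largest margin among the $\varphi(z)$ with $z\in M^*(u)$.
4. Apply Property 5 to $(A,\alpha)$.

---

**Theorem 4.** *On a tree with arbitrary release dates, Algorithm 1 finds in polynomial time a feasible solution with at most $142\lambda$ routes. It is thus a 142-approximation for the number of vehicles.*

Proof: We bound the number of anchors, check that $(A,\alpha)$ is an anchoring, and then bound the prices.

*The anchors.* The sets marked by different anchors are disjoint, and each has $y$-value at least $1/2$. Hence $|A|\le2\lambda$.

If $u$ is an anchor, then $M(u)=Z(u)$. Otherwise the members of $Z(u)\setminus M(u)$ have total $y$-value less than $1/2$, and $x_{zu}\le y_z$. In both cases $\sum_{z\in M(u)}x_{zu}\ge1/2$, and so

$$\sum_{z\in M^*(u)}x_{zu}\ge\tfrac14.\tag{5}$$

In particular, $\alpha(u)$ is well defined.

*The anchoring.* Let $z\in M(u)$ and $a=\varphi(z)$. Then $z\le a\le u$, so $\rho_z\le\rho_a\le\rho_u$. Both $\{z,a\}$ and $\{z,u\}$ are feasible. The first fact gives $d_a\le s_z=d_z+\rho_z$ and the second gives $d_z\le s_u$. Therefore $d_a-\rho_a\le s_u$, which proves (4). By (2), we also have

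$$w(P_z\setminus P_a)\le\rho_a,\qquad w(P_u\setminus P_a)\le w(P_u\setminus P_z)+w(P_z\setminus P_a)\le2\rho_a.\tag{6}$$

*Fractional prices.* Define

$$p_e=\sum_{z\text{ marked}}\frac{g_{ze}+y_z\,\mathbf 1[e\in P_z\setminus P_{\varphi(z)}]}{\rho_{\varphi(z)}}.$$

The last constraint of the linear program, the inequality $\rho_z\le\rho_{\varphi(z)}$ and (6) give

$$\sum_ew_ep_e\le2\lambda.\tag{7}$$

Let $z\in M(u)$ and $e\in P_u\setminus P_{\varphi(z)}$. If $e\notin P_z$, then $g_{ze}\ge x_{zu}$. If $e\in P_z$, then the indicator equals one and $y_z\ge x_{zu}$. Either way, the numerator of the term for $z$ in $p_e$ is at least $x_{zu}$. By (5) and the choice of $\alpha(u)$, it follows that

$$p_e\ge\frac1{4\rho_{\alpha(u)}}\quad\text{whenever }e\in P_u\setminus P_{\varphi(z)}\text{ for all }z\in M^*(u).\tag{8}$$

*The prices of the anchoring.* Call a vertex of $K$ a *key vertex* if it is the depot, is an anchor, or has at least two children in $K$. The key vertices cut $K$ into paths, which we call *segments*. Every leaf of the rooted tree $K$ is an anchor, so fewer than $|A|$ vertices have two or more children. Hence there are at most $2|A|$ segments. For $e\in K$, let $\sigma_e$ be the segment containing $e$.

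Fix a customer $u$ and an edge $e\in P_u\setminus P_{\alpha(u)}$. Suppose first that $M^*(u)=M_1(u)$. Then all the sets $P_u\setminus P_{\varphi(z)}$ with $z\in M^*(u)$ are equal, so (8) applies.

Suppose now that $M^*(u)=M_2(u)$. For $z\in M_2(u)$, the vertex $u\wedge\varphi(z)$ lies strictly above $q_u$, so the path to $u$ continues from it inside $K$. Either this vertex is the anchor $\varphi(z)$, or the path to $\varphi(z)$ continues to a different child. In both cases it is a key vertex. Let $q'$ be the last key vertex on the path to $u$.

- If $e$ lies below $q'$, it is on none of the paths $P_{\varphi(z)}$ with $z\in M_2(u)$, and (8) applies.
- Otherwise $e$ lies between the key vertices $u\wedge\alpha(u)$ and $q'$. Then $e\in K$ and the whole segment $\sigma_e$ is contained in $P_u\setminus P_{\alpha(u)}$. By (6), $1/\rho_{\alpha(u)}\le2/w(\sigma_e)$.

Consequently $\pi_e\le4p_e$ for $e\notin K$, and $\pi_e\le4p_e+2/w(\sigma_e)$ for $e\in K$. The second term contributes exactly 2 per segment to the weighted sum. By (7),

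$$\sum_ew_e\pi_e\le8\lambda+4|A|\le16\lambda.$$

Property 5 now gives at most $7\cdot2\lambda+8\cdot16\lambda=142\lambda$ feasible sets. The linear program has polynomial size, and the other steps take polynomial time. $\square$

### 4.3 An approximation procedure for the distance

Let $\mathrm{OPT}$ be the optimal distance and let $\gamma=16/15$. Call a customer *tight* if $s_v\le\gamma d_v$ and *loose* otherwise. For loose customers it is enough to cut a depth-first traversal greedily, much as in the construction of light approximate shortest-path trees [11].

**Property 6.** *One can find in polynomial time feasible routes of total length at most $33\,\mathrm{OPT}$ that serve all loose customers.*

Proof: Let $L$ be the set of loose customers. Every solution traverses each edge of $P(L)$ at least twice, so $w(P(L))\le\mathrm{OPT}$.

List $L$ in order of first visit in a depth-first traversal of $P(L)$. This traversal has weight $2w(P(L))$. Cut the list greedily into maximal consecutive feasible blocks.

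Let $B$ be a block other than the last, and let $v$ be the first customer of the next block. Let $\omega_B$ be the weight of the traversal between the first visit to the first customer of $B$ and the first visit to $v$. Since $B\cup\{v\}$ is infeasible, (3) shows that some $u\in B\cup\{v\}$ satisfies

$$s_u<w(P(B\cup\{v\}))\le d_u+\omega_B.$$

As $u$ is loose, $\omega_B>d_u/15$. Hence $w(P(B))\le d_u+\omega_B\le16\,\omega_B$.

The values $\omega_B$ sum to at most $2w(P(L))$, and the last block costs at most $w(P(L))$. The total is at most $33\,w(P(L))$. $\square$

**Theorem 5.** *On trees with arbitrary release dates, the UVRP-rd(distance) has a polynomial-time 347-approximation algorithm.*

Proof: Serve the loose customers by Property 6. Let $N_i$ be the set of tight customers with $\gamma^{i-1}<s_v\le\gamma^i$. Apply Algorithm 1 to each nonempty $N_i$, treating the other customers as junctions.

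Fix an optimal solution for the distance, and let $m_i$ be the number of its routes that serve a customer of $N_i$. By Theorem 4 we use at most $142m_i$ routes for $N_i$, and each has length at most $\gamma^i$.

If a route of length $\ell$ in the optimal solution serves $v\in N_i$, then

$$\ell\le s_v\le\gamma^i<\gamma s_v\le\gamma^2d_v\le\gamma^2\ell.$$

The interval $[\ell,\gamma^2\ell)$ contains two powers of $\gamma$, whose sum is less than $(\gamma+\gamma^2)\ell$. Summing over the routes gives $\sum_im_i\gamma^i\le(\gamma+\gamma^2)\,\mathrm{OPT}$. Since $\gamma+\gamma^2=496/225$, the total length is at most

$$\Big(33+142\cdot\frac{496}{225}\Big)\mathrm{OPT}<347\,\mathrm{OPT}.\qquad\square$$

## 5 Conclusions and future research

With an unlimited fleet, the difficulty of minimizing the distance comes from branching away from the depot. On a contraction-closed class of networks, the UVRP-rd(distance) is polynomial if the branching number is bounded and strongly NP-hard otherwise, and release dates do not move this boundary. On trees, release dates can make a decomposition into independent parts arbitrarily costly, but a constant approximation factor is still attainable.

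Several questions remain open. Our factors are large, whereas the only lower bound we know on trees is the factor $3/2$ inherited from bin packing, through a broom with a long edge at the depot. We also do not know whether the exponent in Theorem 3 must grow with the branching number, or whether a constant factor with arbitrary release dates is possible on series-parallel networks.
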